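# ADVANTAGE SHAPING AS RANDOMIZED SMOOTHING AND GEOMETRIC-GROUP α-GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prompt-level advantage shaping makes GRPO optimize a surrogate of the mean reward. The α-GRPO family anneals this surrogate back to the mean reward, much as graduated optimization removes a blur. We ask whether the surrogate really is a blurred mean reward. With an exact critic it is: for every policy, the α-GRPO objective is the mean reward after one random shift of all log-odds, and raising α removes an independent part of the noise. For two-response policies with a unit-norm head, the expected GRPO update of the head is then exactly an evolution-strategies gradient. The property fails for every fixed group size $G\ge4$ and every $\alpha<1$. Our main result restores it at finite cost: if group sizes are geometric with mean $\bar G$, the unchanged α-GRPO advantage gives an exact smoothing of radius at most $\log\bar G$, for every α. We also prove that symmetric smoothings are the only surrogates that never create a trap in a monotone threshold problem. On such problems, geometric groups reach the optimal reward almost surely without annealing, whereas every fixed $G\ge4$ with fixed $\alpha<1$ can lose almost all of it.

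## 1 INTRODUCTION

In reinforcement learning from verifiable rewards (RLVR), GRPO divides centered rewards by their standard deviation within a group of responses (Shao et al., 2024). This changes the objective (Davis & Recht, 2025; Thrampoulidis et al., 2026). Anonymous (2026) embed GRPO in the family α-GRPO, compute its prompt weights, and recover stationarity for the mean reward by annealing α to 1. In that analysis the effect of shaping is an error term. Yet the algorithm has the form of graduated optimization, which starts from a locally averaged objective and shrinks the averaging over time (Mobahi & Fisher, 2015; Hazan et al., 2016). We determine when this resemblance is an identity and what the identity implies for optimization. The answer depends on the *distribution* of the group size.

### 1.1 SETUP AND REQUIRED BACKGROUND FOR α-GRPO

**Setup.** A prompt $Q$ is uniform on a finite set, rewards are binary, and $\pi_\theta$ is a differentiable policy with full support on a finite response set. Let $\rho_q(\theta)$ be the pass probability and $J(\theta)=\mathbb E_Q[\rho_Q(\theta)]$ the mean reward. A *surrogate* is a continuous map $F:[0,1]\to[0,1]$ that is $C^1$ on $(0,1)$, with $F(0)=0$ and $F(1)=1$. Its objective is $J_F(\theta)=\mathbb E_Q[F(\rho_Q(\theta))]$. We call $F$ *symmetric* if $F(1-\rho)=1-F(\rho)$. Throughout, $\sigma(z)=1/(1+e^{-z})$.

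**The α-GRPO family.** Take $G$ independent responses $O_i$ to a prompt $q$, with rewards $R_i$ and mean $\widehat\rho$. For $\alpha\in[0,1]$ the group update is

$$\frac1G\sum_{i=1}^G\big(\widehat\rho(1-\widehat\rho)\big)^{\alpha-1}(R_i-\widehat\rho)\,\nabla\log\pi_\theta(O_i\mid q),$$

read as zero if all rewards agree. The values $\alpha=0,\frac12,1$ give Uniform-R, GRPO and Dr. GRPO. By Anonymous (2026, Proposition 2 and Equation 15), the expected update is $f_{G,\alpha}(\rho_q)\nabla\rho_q$, where

$$f_{G,\alpha}(\rho)=\frac{G-1}{G}\sum_{k=1}^{G-1}\Big(\frac kG\Big(1-\frac kG\Big)\Big)^{\alpha-1}\binom{G-2}{k-1}\rho^{k-1}(1-\rho)^{G-1-k}, \tag{1}$$

$$\rho(1-\rho)f_{G,\alpha}(\rho)=\mathbb E[h_\alpha(\widehat\rho)],\qquad h_\alpha(p):=\big(p(1-p)\big)^\alpha\,\mathbb 1_{\{0<p<1\}}. \tag{2}$$

In particular $0\le f_{G,\alpha}\le G$ and $f_{1,\alpha}=0$. The exact-critic weight is $f_{\infty,\alpha}(\rho)=(\rho(1-\rho))^{\alpha-1}$, which is integrable for $\alpha>0$. If the group size is drawn in advance from a law $\nu$ with finite mean greater than 1, the weight is $f_{\nu,\alpha}=\sum_n\nu(n)f_{n,\alpha}$. In each case $\bullet\in\{G,\infty,\nu\}$, put

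$$C_{\bullet,\alpha}:=\int_0^1f_{\bullet,\alpha},\qquad \widetilde F_{\bullet,\alpha}(\rho):=\frac1{C_{\bullet,\alpha}}\int_0^\rho f_{\bullet,\alpha}.$$

This is a symmetric surrogate. Writing $\widetilde J_{\bullet,\alpha}$ for its objective, the expected batch update is $C_{\bullet,\alpha}\nabla\widetilde J_{\bullet,\alpha}$.

**Known interpretations and related work (more in Appendix A).** Davis & Recht (2025) identified the GRPO surrogate $\frac2\pi\arcsin\sqrt\rho$ and its polynomial finite-group versions, and left open why this should be a good transformation. Ge et al. (2026) explain the normalization as an adaptation to local curvature. Anonymous (2026) read it as gradient amplification or adaptive prompt sampling. These accounts describe how each prompt is weighted. They do not say which properties of the landscape $J$ survive when prompts conflict.

### 1.2 FROM PROMPT WEIGHTS TO RANDOM PERTURBATIONS

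Adding $s$ to the log-odds turns a pass probability $\rho$ into

$$T_s(\rho):=\frac{e^s\rho}{1-\rho+e^s\rho},\qquad T_s(\sigma(z))=\sigma(z+s). \tag{3}$$

This operation makes sense for any policy. Resample until a filter accepts, where the filter accepts correct responses with probability $a$ and incorrect ones with probability $b$. The output is correct with probability $T_s(\rho)$ for $s=\log(a/b)$. We call $J^{(s)}(\theta):=\mathbb E_Q[T_s(\rho_Q(\theta))]$ the *filtered reward*, so $J^{(0)}=J$.

**Definition 1 (Smoothing).** A surrogate $F$ is a *smoothing* if there is a real random variable $N$, its *noise*, with $F(\rho)=\mathbb E[T_N(\rho)]$ for all $\rho$. Equivalently, $J_F=\mathbb E[J^{(N)}]$ for every policy.

The noise may not depend on the prompt, the policy or the parameter.

Table 1: Which versions of α-GRPO are smoothings, for $\alpha<1$.

| Group size | Smoothing? | Noise |
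|---|---|---|
| Exact critic, $\alpha>0$ | yes | Gaussian with random variance |
| Fixed $G\in\{2,3\}$ | yes | zero, as shaping has no effect |
| Fixed $G\ge4$, or Poisson | no | none exists |
| Geometric with mean $\bar G$ | yes | symmetric, within $[-\log\bar G,\log\bar G]$ |

Our **main contributions** are as follows.

- We establish Table 1. Its last row gives an estimator with finite expected cost that is exactly a smoothing for all α.
- For unit-norm two-response heads, we show that exact-critic α-annealing is graduated optimization with Gaussian weight noise.
- We characterize smoothings by the ascent directions they preserve. They are the operator monotone surrogates.
- On monotone threshold problems, we prove global convergence for geometric groups, failure for fixed groups, and the sharp order $G^{-\alpha}$ of the depth of fixed-group traps.

## 2 GROUP-SIZE EFFECTS ON THE SMOOTHING PROPERTY

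### 2.1 The exact critic: annealing removes noise

For $0<\alpha<\beta\le1$ define

$$V_{\alpha,\beta}:=\sum_{k\ge0}\frac{2\,\varepsilon_kE_k}{(k+\alpha)^2},\qquad E_k\sim\mathrm{Exp}(1),\quad \varepsilon_k\sim\mathrm{Bernoulli}\Big(1-\frac{(k+\alpha)^2}{(k+\beta)^2}\Big).$$

Let $N_{\alpha,\beta}:=\sqrt{V_{\alpha,\beta}}\,\xi$ with $\xi\sim\mathcal N(0,1)$, all variables being independent. The series has finite mean, and it is almost surely positive because $\sum_k\mathbb P(\varepsilon_k=1)=\infty$.

**Theorem 2 (Exact-critic smoothing).** *For $0<\alpha<\beta\le1$,*

$$\widetilde F_{\infty,\alpha}(\rho)=\mathbb E\big[\widetilde F_{\infty,\beta}\big(T_{N_{\alpha,\beta}}(\rho)\big)\big].$$

*In particular, $\widetilde F_{\infty,\alpha}$ is a smoothing with noise $N_{\alpha,1}$.*

*Proof.* The function $\widetilde F_{\infty,\alpha}\circ\sigma$ is the distribution function of the logit $Z_\alpha$ of a $\mathrm{Beta}(\alpha,\alpha)$ variable. The beta integral and the product formula for $\Gamma$ give

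$$\mathbb E[e^{itZ_\alpha}]=\frac{|\Gamma(\alpha+it)|^2}{\Gamma(\alpha)^2}=\prod_{k\ge0}\Big(1+\frac{t^2}{(k+\alpha)^2}\Big)^{-1}.$$

For $a=k+\alpha$ and $b=k+\beta$,

$$\frac{1+t^2/b^2}{1+t^2/a^2}=\frac{a^2}{b^2}+\frac{1-a^2/b^2}{1+t^2/a^2}=\mathbb E\big[e^{-t^2\varepsilon_kE_k/a^2}\big].$$

The product over $k$ is $\mathbb E[e^{itN_{\alpha,\beta}}]$. Hence $Z_\alpha$ has the law of the independent difference $Z_\beta-N_{\alpha,\beta}$. Comparing distribution functions proves the claim. □

Factorizations of this type are classical (see Appendix A). The noise also has an explicit density.

**Proposition 3 (Noise density).** *For $\alpha\in(0,1)$,*

$$\sigma'(z)^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{\sigma(z+r)-\sigma(z-r)}{(2\sinh(r/2))^{2\alpha}}\,dr, \tag{4}$$

*and $N_{\alpha,1}$ has density $s\mapsto\frac{\sin\pi\alpha}{\pi C_{\infty,\alpha}}\int_{|s|}^\infty(2\sinh(r/2))^{-2\alpha}dr$. For GRPO this reads*

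$$\frac2\pi\arcsin\sqrt\rho=\frac1{\pi^2}\int_{\mathbb R}T_s(\rho)\log\coth\frac{|s|}4\,ds.$$

*Proof.* Put $c=1/\sigma'(z)=2+2\cosh z$ and $t=4\sinh^2(r/2)$. Since $\sigma(z+r)-\sigma(z-r)=\sinh r/(\cosh z+\cosh r)$, the integral in Equation 4 equals $\int_0^\infty t^{-\alpha}(c+t)^{-1}dt=\pi c^{-\alpha}/\sin\pi\alpha$. By Tonelli's theorem, the density $(\sigma')^\alpha/C_{\infty,\alpha}$ of $Z_\alpha$ is therefore the convolution of $\sigma'$ with the stated function. This identifies the noise, because the characteristic function of $Z_1$ has no zeros. □

### 2.2 Fixed groups: an obstruction

**Proposition 4 (Fixed groups are not smoothings).** *The identity is the only smoothing that extends to an entire function. Consequently, for $\alpha\in[0,1)$ and $G\ge2$, $\widetilde F_{G,\alpha}$ is a smoothing if and only if $G\le3$. Likewise, $\widetilde F_{\nu,\alpha}$ is not a smoothing if $\nu$ has all exponential moments and gives positive mass to some $n\ge4$.*

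*Proof.* Let $F$ have noise $N$, and put $t=2\rho-1$ and $\tau=\tanh(N/2)$. For $|t|<1$,

$$F'(\rho)=\mathbb E\Big[\frac{1-\tau^2}{(1+\tau t)^2}\Big]=\sum_{k\ge0}(k+1)(-t)^k\,\mathbb E[(1-\tau^2)\tau^k].$$

For every $a>0$, the coefficient of $t^{2k}$ is at least $a^{2k}\,\mathbb E[(1-\tau^2)\mathbb 1_{\{|\tau|\ge a\}}]$. An infinite radius of convergence thus forces $N=0$.

By Equation 1, $f_{n,\alpha}$ is constant for $n\le3$. For $n\ge4$, the factor $(\frac kn(1-\frac kn))^{\alpha-1}$ is maximal at $k=1$ and strictly smaller at $k=2$, so $f_{n,\alpha}(0)>f_{n,\alpha}(1/2)$. Finally, $|f_{n,\alpha}(\rho)|\le n(|\rho|+|1-\rho|)^n$ on $\mathbb C$, so $f_{\nu,\alpha}$ is entire and nonconstant. □

Every fixed-size rule whose advantages depend on $R_i$ and the success count has a polynomial objective (Davis & Recht, 2025). No change of the advantage formula can therefore produce a nontrivial smoothing.

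### 2.3 Geometric groups: exact smoothing at finite cost

We keep the advantage and randomize the group size. For $\bar G>1$, let $\mathrm{geo}$ be the law with mean $\bar G$ given by

$$\mathrm{geo}(n)=(1-x)x^{n-1},\qquad n\ge1,\quad x:=1-1/\bar G.$$

> **Algorithm 1** Geometric-group α-GRPO
>
> **Require:** mean group size $\bar G$, schedule $(\alpha_t)$ in $[0,1]$, stepsizes $(\eta_t)$
>
> **for** $t=0,1,\dots$ **do**
> 1. Sample a batch of prompts, each with an independent group size from $\mathrm{geo}$.
> 2. Compute each prompt's $\alpha_t$-GRPO group update, dividing by its own group size.
> 3. Average these updates to get $\widehat g_t$, and set $\theta_{t+1}=\theta_t+\eta_t\widehat g_t$.

**Theorem 5 (Geometric-group smoothing).** *For every $\bar G>1$ and $\alpha\in[0,1]$, the surrogate $\widetilde F_{\mathrm{geo},\alpha}$ is a smoothing with symmetric noise $|N|\le\log\bar G$.*

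*Sketch, full proof in Appendix B.* For $\alpha<1$, the numbers $k^{\alpha-1}$ are the moments $\mathbb E[U^{k-1}]$ of a variable $U\in(0,1)$. With an independent copy $U'$, Equation 1 becomes

$$f_{n,\alpha}(\rho)=(n-1)\,n^{1-2\alpha}\,\mathbb E\big[(\rho U+(1-\rho)U')^{n-2}\big],\qquad n\ge2. \tag{5}$$

For GRPO the factor $n^{1-2\alpha}$ disappears, and summing over $n$ gives

$$f_{\mathrm{geo},1/2}(\rho)=x(1-x)\,\mathbb E\Big[\big(\rho(1-xU)+(1-\rho)(1-xU')\big)^{-2}\Big].$$

The integrand is a positive multiple of $T_s'(\rho)$ with $s=\log\frac{1-xU}{1-xU'}$. For other α the sum gives an inverse cube. It can be reduced to inverse squares because $U$ has a monotone density. □

**Example 6 (Uniform-R has uniform noise).** Let $\alpha=0$ and $L=\log\bar G$. Since $\mathbb E[\rho^G]=T_{-L}(\rho)$, Equation 2 gives $\rho(1-\rho)f_{\mathrm{geo},0}(\rho)=T_L(\rho)-T_{-L}(\rho)$. Using $\partial_sT_s=\rho(1-\rho)T_s'$, we obtain

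$$\widetilde J_{\mathrm{geo},0}(\theta)=\frac1{2L}\int_{-L}^{L}J^{(s)}(\theta)\,ds.$$

So the radius in Theorem 5 is attained.

At equal expected rollout cost, randomization retains a constant fraction of every prompt's signal.

**Proposition 7 (Retained signal).** *For $\alpha\in[0,1]$ we have $f_{n,\alpha}\le f_{n+1,\alpha}\le f_{\infty,\alpha}$. For integer $\bar G\ge2$, it follows that $f_{\mathrm{geo},\alpha}\ge e^{-1}f_{\bar G,\alpha}$.*

*Proof.* The function $h_\alpha$ is concave, and a mean of $n+1$ rewards is the average of its leave-one-out means. Jensen's inequality in Equation 2 gives both inequalities. For the last claim, use $\mathbb P(G\ge\bar G)=(1-1/\bar G)^{\bar G-1}\ge e^{-1}$. □

Moreover, $\widetilde J_{\mathrm{geo},\alpha}$ is a convex combination of the $\widetilde J_{n,\alpha}$. It therefore inherits the uniform smoothness constant of Anonymous (2026, Theorem 15) under their assumptions.

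**Remark 8 (Other shaping rules, see Appendix B).** Let $F$ be any smoothing and use the advantage $F'(\widehat\rho)(R_i-\widehat\rho)$. With logarithmic group sizes $\nu(n)\propto x^n/n$, the resulting normalized surrogate is again a smoothing.

### 2.4 Smoothing: the view as weight noise

A filter has access to the verifier. For policies that choose between two responses, the noise can instead act on the weights, without knowing which response is correct.

**Corollary 9 (α-annealing as graduated optimization).** *Let $\theta=(w,u)$ with $u\in\mathbb R^d$, and suppose*

$$\rho_q(w,u)=\sigma\big(\langle a_q(w),u\rangle+b_q(w)\big),\qquad\|a_q(w)\|=1.$$

*Then, for $0<\alpha<\beta\le1$ and an independent $\xi\sim\mathcal N(0,I_d)$,*

$$\widetilde J_{\infty,\alpha}(w,u)=\mathbb E\big[\widetilde J_{\infty,\beta}\big(w,u+\sqrt{V_{\alpha,\beta}}\,\xi\big)\big]. \tag{6}$$

*If $d=1$, then also $\widetilde J_{\mathrm{geo},\alpha}(w,u)=\mathbb E[J(w,u+N)]$ with $N$ from Theorem 5.*

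*Proof.* Each $\langle a_q(w),\xi\rangle$ is standard normal, so Theorem 2 applies to each prompt. For $d=1$, use $a_q=\pm1$ and the symmetry of $N$. □

Here $w$ may parametrize an arbitrary network with a normalized last hidden state, and $d=1$ covers an output bias. With $V=V_{\alpha,1}$, Gaussian integration by parts gives

$$\nabla_u\widetilde J_{\infty,\alpha}(w,u)=\mathbb E\bigg[\frac{J(w,u+\sqrt V\xi)-J(w,u-\sqrt V\xi)}{2\sqrt V}\,\xi\bigg].$$

This is the expected antithetic evolution-strategies update (Salimans et al., 2017) with a random search radius. Equation 6 also passes upper bounds, Lipschitz constants in $u$, and concavity in $u$ after weight decay from each β to every smaller α.

The case $G=4$ shows what fixed groups do instead. Anonymous (2026, Example 10) found $\widetilde F_{4,\alpha}(\rho)=\rho+\kappa\rho(1-\rho)(1-2\rho)$, with $\kappa>0$ for $\alpha<1$. At $\rho=\sigma(z)$ the correction is $\kappa\sigma''(z)$, so $\widetilde J_{4,\alpha}=J+\kappa\Delta_uJ$. This is one explicit Euler step of the heat equation, which is not an averaging operation.

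## 3 STOCHASTIC OPTIMIZATION ANALYSIS

An average of objectives keeps their common ascent directions. We now show that smoothings are the only surrogates that keep them, and derive the consequences for SGD.

**Definition 10.** A surrogate $F$ *respects filters* if, for every policy, parameter $\theta$ and direction $v$,

$$\langle v,\nabla J^{(s)}(\theta)\rangle>0\ \text{ for all }s\in\mathbb R\quad\Longrightarrow\quad\langle v,\nabla J_F(\theta)\rangle\ge0.$$

A *threshold problem* is a finite list of pairs $(y_q,b_q)\in\{\pm1\}\times\mathbb R$, with the two-response policy $\rho_q(\theta)=\sigma(y_q(\theta+b_q))$, $\theta\in\mathbb R$. It is *monotone* if $J'>0$ on $\mathbb R$. A surrogate is *trap-free* if $J_F'\ge0$ on every monotone threshold problem.

In a threshold problem, $b_q$ is the base model's logit for answering "yes", $y_q$ is the correct answer, and $\theta$ is a learned bias. Prompts with opposite answers conflict. Monotonicity means that raising $\theta$ still helps on average.

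**Theorem 11 (Characterization of smoothings).** *For a surrogate $F$, the following are equivalent:*

*(a) $F$ is a smoothing;*

*(b) $F$ respects filters;*

*(c) $F$ is operator monotone on $(0,1)$.*

*Moreover, $F$ is trap-free if and only if it is a symmetric smoothing. In that case $J_F'>0$ on every monotone threshold problem.*

Appendix C contains the proof. For example, the power objectives $\rho^{1-\gamma}$ of Zheng (2026) with $0<\gamma<1$ are operator monotone but not symmetric. They respect filters and are not trap-free. Pass@$k$ with $k\ge2$ has neither property, by Proposition 4. The same holds for GRPO at any fixed $G\ge4$: its objective can decrease along a direction that improves both the mean reward and every filtered reward.

**Theorem 12 (Global convergence and fixed-group traps).** *Consider SGD with any fixed batch size, fresh on-policy samples, and deterministic stepsizes $\eta_t>0$ with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.*

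*(a) On every monotone threshold problem, Algorithm 1 satisfies $J(\theta_t)\to\sup J$ almost surely. This holds for every $\theta_0$, every $\bar G>1$ and every schedule $(\alpha_t)$ in $[0,1]$.*

*(b) For every $G\ge4$, $\alpha\in[0,1)$ and $\epsilon\in(0,1)$, there are a monotone threshold problem with $\sup J\ge1-\epsilon$ and a constant $K$, both independent of the stepsizes, such that α-GRPO with fixed group size $G$ and $\theta_0=0$ satisfies*

$$\mathbb P\Big(\sup_tJ(\theta_t)\le\epsilon\Big)\ge1-K\sum_t\eta_t^2.$$

Appendix D.1 contains the proof. The geometric-group gradient is an average of fixed-group gradients. For $\alpha<1$, each term with $G\ge4$ has the wrong sign on some monotone problem, but the average never does.

For the exact critic, the guarantee is quantitative. Multiply Equation 4 at $z=\theta+b_q$ by $y_q$ and average over prompts. The numerator becomes $J(\theta+r)-J(\theta-r)$. Since $2\sinh(r/2)\le e^{r/2}$, on a monotone problem we get, for $\alpha\in(0,1)$ and $D>0$,

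$$J(\theta+D)-J(\theta)\le\frac{\pi\alpha}{\sin\pi\alpha}\,e^{\alpha D}\,C_{\infty,\alpha}\widetilde J_{\infty,\alpha}'(\theta).$$

A small expected update thus bounds the true reward still available within distance $D$, with a constant independent of the problem.

Finally, we measure how quickly fixed-group traps fade. Let $\mathcal D_{G,\alpha}$ be the supremum of $\widetilde J_{G,\alpha}(\theta)-\widetilde J_{G,\alpha}(\theta')$ over all monotone threshold problems and all $\theta<\theta'$.

**Proposition 13 (Trap depth).** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that*

$$c_\alpha G^{-\alpha}\le\mathcal D_{G,\alpha}\le\frac4\alpha G^{-\alpha}\qquad\text{for all }G\ge4.$$

*A single problem attains this order for all sufficiently large $G$.*

Appendix D.2 contains the proof. On that problem, enlarging the group makes the trap shallower and moves it to $\theta\approx-\log G$, but never removes it.

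## 4 LIMITATIONS AND FUTURE WORK

The bias of α-GRPO is an exact smoothing with an exact critic or geometric groups, and is not one with fixed groups of size at least four. Two questions remain. Which other group-size laws give smoothings? How few prompts suffice for a trap?

**Limitations:** (i) Table 1 and the equivalences (a)–(c) concern arbitrary policies, but the weight-noise form needs the head of Corollary 9. With three or more responses, no perturbation $\pi'$ of $\pi$ that is blind to the verifier represents a nonlinear $F$: requiring $\mathbb E[\pi'(A)]=F(\pi(A))$ for all $\pi$ and all sets $A$ makes $F$ additive. (ii) Theorem 12 concerns monotone one-parameter problems. We do not claim that smoothing always reduces the number of local maxima. (iii) The traps come from a duality argument and may be very shallow. We ran no experiments and do not claim that geometric groups improve LLM training. (iv) Clipping and length normalization are not modeled.

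## A MORE RELATED WORK

**Surrogates and group size.** Heckel et al. (2026) and Zheng (2026) design asymmetric prompt weights. Zhou et al. (2026) choose a fixed group size through the mean squared error of the gradient. To our knowledge, the law of the group size has not been used before to control the landscape of the surrogate.

**Tilts and evolution strategies.** The map $T_s$ is the familiar effect of exponential reward tilting on a pass probability (Mroueh, 2025; Dymetman, 2026). It also describes resampling with an imperfect verifier, as studied by Stroebl et al. (2024). Hoy et al. (2026) find that evolution strategies and GRPO reach similar accuracy through very different realized updates. Corollary 9 concerns expected updates and does not conflict with that finding.

**Classical ingredients.** Logit-beta laws are normal variance mixtures (Barndorff-Nielsen et al., 1982). For $(\alpha,\beta)=(\frac12,1)$, the factorization in Theorem 2 is $\frac1{\cosh\pi t}=\frac{\pi t}{\sinh\pi t}\cdot\frac{\tanh\pi t}{\pi t}$. These laws, including the $\log\coth$ density, are well known (Pitman & Yor, 2003). In Section 2.1 we claim only the connection to advantage shaping. Appendix B uses Khinchin's decomposition of a monotone density into uniform ones. The equivalence of (a) and (c) in Theorem 11 is Löwner's theorem after a change of variables.

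## B PROOF OF THEOREM 5

For $\alpha=1$ the weight is constant and $N=0$. Let $\alpha\in[0,1)$.

**Moment representation.** Let $U,U'$ be independent with density $p(u)=(\log(1/u))^{-\alpha}/\Gamma(1-\alpha)$ on $(0,1)$. This density is nondecreasing, and substituting $u=e^{-t}$ gives $\mathbb E[U^{k-1}]=k^{\alpha-1}$. Hence

$$\big(k(n-k)\big)^{\alpha-1}=\mathbb E\big[U^{k-1}(U')^{n-k-1}\big].$$

Inserting this into Equation 1 and applying the binomial theorem proves Equation 5.

**Summation over the group size.** Take an independent $Y\in(0,1]$ such that $-\log Y$ has the gamma law with shape $2\alpha$ and rate 2, with $Y=1$ if $\alpha=0$. Then $n^{-2\alpha}=4^{-\alpha}\,\mathbb E[Y^{n-2}]$. Put

$$A:=1-xYU,\qquad B:=1-xYU',$$

so that $A,B\in(1/\bar G,1)$. Equation 5, Tonelli's theorem and $\sum_{n\ge2}n(n-1)t^{n-2}=2(1-t)^{-3}$ yield

$$f_{\mathrm{geo},\alpha}(\rho)=4^{-\alpha}x(1-x)\,\mathbb E\big[2(\rho A+(1-\rho)B)^{-3}\big].$$

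The pair $(A,B)$ is exchangeable and $A\ne B$ almost surely. Therefore

$$f_{\mathrm{geo},\alpha}(\rho)=4^{-\alpha}x(1-x)\big(H(\rho)+H(1-\rho)\big),\qquad H(\rho):=\mathbb E\Big[\frac{2\cdot\mathbb 1_{\{A>B\}}}{(\rho A+(1-\rho)B)^3}\Big]. \tag{7}$$

**A monotone mixing density.** Given $Y$, the variables $A$ and $B$ are independent with density

$$p_Y(a)=\frac1{xY}\,p\Big(\frac{1-a}{xY}\Big)\mathbb 1_{\{1-xY<a<1\}},$$

which is nonincreasing on $(1-xY,\infty)$. Condition on $(Y,B)$ and substitute $A=B(1+c)$. This gives

$$H(\rho)=\int_0^\infty\frac{2\gamma(c)}{(1+c\rho)^3}\,dc,\qquad\gamma(c):=\mathbb E\big[B^{-2}p_Y(B(1+c))\big].$$

Since $B>1-xY$, the function $\gamma$ is nonincreasing on $(0,\infty)$. It vanishes for $c\ge\bar G-1$, and it is integrable because $H(0)<\infty$. Thus there is a positive measure $m$ on $(0,\bar G-1]$ with $\gamma(c)=m((c,\infty))$ for almost every $c$.

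**From inverse cubes to inverse squares.** Direct integration shows that

$$\int_0^b\frac{2\,dc}{(1+c\rho)^3}=\frac b{(1+b\rho)^2}+\int_0^b\frac{dc}{(1+c\rho)^2}.$$

Integrating against $m(db)$, we obtain

$$H(\rho)=\int_{(0,\bar G-1]}\frac{c\,m(dc)+\gamma(c)\,dc}{(1+c\rho)^2}.$$

For $s=\log(1+c)$ we have $(1+c\rho)^{-2}=e^{-s}T_s'(\rho)$. Also $T_s'(1-\rho)=T_{-s}'(\rho)$. By Equation 7, it follows that $f_{\mathrm{geo},\alpha}=\int T_s'\,\mu(ds)$ for a symmetric positive measure $\mu$ on $[-\log\bar G,\log\bar G]$. Since $\int_0^1T_s'=1$, its mass is $C_{\mathrm{geo},\alpha}\in(0,\infty)$. Normalizing $\mu$ and integrating from $0$ to $\rho$ proves the theorem. □

*Proof of Remark 8.* For a general shaping function $F'$, Equation 1 holds with $F'(k/G)$ in place of the power (Anonymous, 2026, Equation 13). By linearity and Tonelli's theorem it suffices to treat $F=T_s$. We have

$$T_s'(k/n)=e^sn^2\int_0^\infty t\,e^{-t(e^sk+n-k)}\,dt.$$

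The binomial theorem and $\sum_{n\ge2}(n-1)r^{n-2}=(1-r)^{-2}$ show that the group weights, summed against $x^n/n$, equal

$$x^2e^s\int_0^\infty t\,e^{-t(e^s+1)}\Big(\rho(1-xe^{-te^s})+(1-\rho)(1-xe^{-t})\Big)^{-2}dt.$$

Each integrand is a positive multiple of some $T_{s'}'(\rho)$. Since $T_s'(\rho)\le1/(4\rho(1-\rho))$, the weight for size $n$ is at most $n$. The total mass is therefore bounded uniformly in $s$, and we can normalize. □

## C PROOF OF THEOREM 11

For $\lambda\in[0,1]$, let $K_\lambda(z):=e^z/(1-\lambda+\lambda e^z)^2$. This is continuous in $\lambda$, and

$$K_\lambda(0)=1,\qquad\sigma'(\theta+z)=\lambda(1-\lambda)K_\lambda(z)\quad\text{for }\lambda=\sigma(\theta). \tag{8}$$

On a threshold problem, $J'(\theta)=\mathbb E_Q[y_Q\,\sigma'(\theta+b_Q)]$ because $\sigma'$ is even.

**Lemma 14 (Duality).** *Let $\phi:\mathbb R\to\mathbb R$ satisfy $\sum_qy_q\phi(b_q)\ge0$ for every monotone threshold problem. Then $\phi(z)=\int K_\lambda(z)\,\mu(d\lambda)$ for a finite positive measure $\mu$ on $[0,1]$.*

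*Proof.* We claim that, for finite sums with real coefficients,

$$\sum_ic_iK_\lambda(z_i)\ge0\ \text{ for all }\lambda\in[0,1]\quad\Longrightarrow\quad\sum_ic_i\phi(z_i)\ge0.$$

Suppose this fails. Adding a term at $z=0$ with a small positive coefficient makes the first sum uniformly positive and leaves the second negative. Both strict inequalities survive small changes of the $c_i$. We may thus take the $c_i$ rational and, after scaling, integer. By Equation 8, the list with $|c_i|$ copies of $(\operatorname{sign}c_i,z_i)$ is a monotone threshold problem. This contradicts the hypothesis.

The claim shows that $\Lambda:\sum_ic_iK_{(\cdot)}(z_i)\mapsto\sum_ic_i\phi(z_i)$ is a well-defined positive linear functional on a subspace of $C[0,1]$ containing the constants. Its norm is $\Lambda(1)$. A Hahn–Banach extension with the same norm is positive, and the Riesz representation theorem gives $\mu$. □

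*Proof of Theorem 11.* Put $\phi=(F\circ\sigma)'$. With $\rho=\sigma(z)$, the conclusion of Lemma 14 reads

$$F'(\rho)=\int_{[0,1]}\frac{\mu(d\lambda)}{\big(\lambda\rho+(1-\lambda)(1-\rho)\big)^2}. \tag{9}$$

**Equation 9 is equivalent to (a).** For $\lambda=\sigma(s)$, the integrand is $T_s'(\rho)/(\lambda(1-\lambda))$. For $\lambda\in\{0,1\}$, it is not integrable in $\rho$. If Equation 9 holds, then $\int_0^1F'=1$ excludes atoms at $0$ and $1$ and makes $\mu(d\lambda)/(\lambda(1-\lambda))$ a probability measure. Taking it as the law of $\sigma(N)$ gives (a). Conversely, (a) gives Equation 9 by differentiation under the expectation, which is justified by $0<T_s'(\rho)\le1/(4\rho(1-\rho))$.

**(a) and (c) are equivalent.** Löwner's theorem states that $g$ is operator monotone on $(-1,1)$ if and only if $g(t)=g(0)+\int_{[-1,1]}\frac t{1+\tau t}\,m(d\tau)$ for a finite positive measure $m$ (Löwner, 1934; Bhatia, 1997, Section V.4). Differentiating and setting $t=2\rho-1$, $\tau=2\lambda-1$ turns this into Equation 9, up to a constant factor in the measure.

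**(a) and (b) are equivalent.** Prompts with $\rho_q\in\{0,1\}$ are constant in $\theta$ and can be ignored. Under (a) we have $\nabla J_F=\mathbb E[\nabla J^{(N)}]$, which gives (b). Now assume (b) and take a monotone list $(y_q,b_q)$. Consider the policy $\rho_q(\theta)=\sigma(b_q+y_q\theta)$. At $\theta=0$,

$$\partial_\theta J^{(s)}=\mathbb E_Q[y_Q\,\sigma'(s+b_Q)]>0\quad\text{for all }s,\qquad\partial_\theta J_F=\mathbb E_Q[y_Q\,\phi(b_Q)].$$

So (b) implies the hypothesis of Lemma 14, and (a) follows.

**Trap-free surrogates.** Since $1-T_s(1-\rho)=T_{-s}(\rho)$, the noise of a symmetric smoothing can be taken symmetric. On a threshold problem we then have $J_F(\theta)=\mathbb E[J(\theta+N)]$, so $J'>0$ implies $J_F'>0$.

Conversely, let $F$ be trap-free. The problem with $n+1$ copies of $(+1,0)$ and $n$ copies of $(-1,0)$ is monotone. Hence $(n+1)\phi(\theta)\ge n\phi(-\theta)$ for all $n$ and $\theta$. Letting $n\to\infty$ shows that $\phi$ is even, so $F$ is symmetric. On every threshold problem we now have $J_F'(0)=\mathbb E_Q[y_Q\phi(b_Q)]$, and Lemma 14 gives (a). □

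## D CONVERGENCE ANALYSIS DETAILS

On a threshold problem, a response with reward $R_i$ has score $y_q(R_i-\rho_q)$. The group update is therefore exactly $y_qh_\alpha(\widehat\rho)\in[-1,1]$. Write $g_\alpha(\theta)=C_{\bullet,\alpha}\widetilde J'_{\bullet,\alpha}(\theta)$ for its expectation. Then

$$\theta_t=\theta_0+\sum_{j<t}\eta_jg_{\alpha_j}(\theta_j)+M_t, \tag{10}$$

where $(M_t)$ is a martingale with $M_0=0$ and $\mathbb E[M_t^2]\le\sum_j\eta_j^2$.

### D.1 Proof of Theorem 12

**Part (a).** By Theorems 5 and 11, $g_\alpha(\theta)>0$ on $[0,1]\times\mathbb R$. By dominated convergence, $g_\alpha(\theta)$ is jointly continuous. The martingale in Equation 10 converges almost surely, and the drift sum is increasing. Thus $\theta_t$ has a limit in $(-\infty,\infty]$. On a path with a finite limit, $g_{\alpha_t}(\theta_t)$ would be bounded below by a positive constant, contradicting $\sum_t\eta_t=\infty$. Hence $\theta_t\to\infty$ and $J(\theta_t)\to\sup J$.

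**Part (b).** By Proposition 4 and Theorem 11, some monotone problem has a point where $g_\alpha<0$. After translating the $b_q$, we may assume $g_\alpha<0$ on $[0,3\delta]$ for some $\delta>0$.

Add copies of the prompt $(+1,-D)$ until the original prompts form a fraction at most $\epsilon/2$. The new problem is monotone and has $\sup J\ge1-\epsilon/2$. As $D\to\infty$, the pass probability and expected update of the added prompts tend to zero uniformly on $[0,3\delta]$. Fix $D$ so large that the new problem has $g_\alpha<0$ on $[0,3\delta]$ and $J(3\delta)\le\epsilon$.

Set $K=\delta^{-2}$. We may assume $\sum_t\eta_t^2<\delta^2$, since otherwise there is nothing to prove. Every step is then shorter than $\delta$. By Doob's inequality, the event that $|M_t|\le\delta$ for all $t$ has probability at least $1-K\sum_t\eta_t^2$.

On this event, suppose $\tau$ is the first time with $\theta_\tau>3\delta$. Let $s<\tau$ be the last earlier time with $\theta_s\le0$. Then $\theta_{s+1}<\delta$, and the drift is negative at all times strictly between $s$ and $\tau$. Equation 10 gives

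$$\theta_\tau\le\theta_{s+1}+M_\tau-M_{s+1}<3\delta,$$

a contradiction. So $J(\theta_t)\le J(3\delta)\le\epsilon$ for all $t$. □

### D.2 Proof of Proposition 13

**Upper bound.** Put $\Delta=C_{\infty,\alpha}-C_{G,\alpha}$. By Proposition 7, the function $C_{\infty,\alpha}\widetilde J_{\infty,\alpha}-C_{G,\alpha}\widetilde J_{G,\alpha}$ takes values in $[0,\Delta]$. On a monotone problem, $\widetilde J_{\infty,\alpha}$ is increasing by Theorems 2 and 11. Hence $\mathcal D_{G,\alpha}\le\Delta/C_{G,\alpha}$.

Integrating Equation 1 gives $C_{G,\alpha}=\frac1G\sum_{k=1}^{G-1}f_{\infty,\alpha}(k/G)\ge\frac34$. Since $f_{\infty,\alpha}$ is convex, the trapezoidal rule shows that this sum is at least $\int_{1/G}^{1-1/G}f_{\infty,\alpha}$. Therefore

$$\Delta\le2\int_0^{1/G}f_{\infty,\alpha}\le\frac8{3\alpha}G^{-\alpha},\qquad\mathcal D_{G,\alpha}\le\frac{32}{9\alpha}G^{-\alpha}\le\frac4\alpha G^{-\alpha}.$$

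**Lower bound.** Let $\phi_G(z)$ be the quantity in Equation 2 at $\rho=\sigma(z)$. It is even, so

$$C_{G,\alpha}\widetilde J'_{G,\alpha}(\theta)=\mathbb E_Q[y_Q\,\phi_G(\theta+b_Q)].$$

Let $X_G\sim\mathrm{Bin}(G,\sigma(z-\log G))$, which converges in law to $X\sim\mathrm{Poisson}(e^z)$. Since $\mathbb E[X_G]\le e^z$ and $\alpha<1$, uniform integrability gives

$$G^\alpha\phi_G(z-\log G)=\mathbb E\big[X_G^\alpha(1-X_G/G)^\alpha\big]\longrightarrow\psi(z):=\mathbb E[X^\alpha].$$

The left side is bounded by $e^z$.

Suppose $\psi=\int K_\lambda\,\mu(d\lambda)$ as in Lemma 14. With $r=e^z$, this means

$$e^{-r}\sum_{k\ge1}\frac{k^\alpha r^{k-1}}{k!}=\int_{[0,1]}\frac{\mu(d\lambda)}{(1+\lambda(r-1))^2}.$$

The left side is entire. The Taylor coefficients of the right side at $r=1$ are $(-1)^k(k+1)\int\lambda^k\,d\mu$. So $\mu$ is concentrated at $0$ and both sides are constant. But the left side equals $1$ at $r=0$, and by Jensen's inequality it is at most $r^{\alpha-1}$. This is a contradiction.

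By Lemma 14, there is thus a monotone problem with $\mathbb E_Q[y_Q\psi(b_Q)]<0$. By continuity, $\mathbb E_Q[y_Q\psi(\theta+b_Q)]<0$ for all $\theta$ in some interval $[0,\delta]$. Dominated convergence yields

$$G^\alpha C_{G,\alpha}\big(\widetilde J_{G,\alpha}(-\log G)-\widetilde J_{G,\alpha}(\delta-\log G)\big)\longrightarrow-\int_0^\delta\mathbb E_Q[y_Q\psi(\theta+b_Q)]\,d\theta>0.$$

Since $C_{G,\alpha}\le C_{\infty,\alpha}$, this one problem gives the lower bound for all large $G$. For each of the finitely many remaining $G\ge4$, Proposition 4 and Theorem 11 give $\mathcal D_{G,\alpha}>0$. Decreasing $c_\alpha$ if necessary completes the proof. □
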